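# Heavy Traffic at a Virtual Station: Limit Laws and Exact Poles for Two-Station Priority Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buffer priority policy can saturate a virtual station while every real station has spare capacity. We determine the behavior near this threshold for a class of two-station Markovian networks in which the virtual station has top priority. We assume that a small system of linear inequalities is feasible, and that the leading low priority buffer at each station is an entry buffer (Section 2). The scaled steady state workload then has an explicit Gamma limit, and the stationary workload process converges to a Bessel process with drift. If there are no other entry buffers, an explicit inequality decides whether the critical network is null recurrent or transient.

For the Lu–Kumar and Rybko–Stolyar networks we find the leading term of the mean number in the system for all service rates at which the virtual station is a bottleneck. The pole is simple if it is the only bottleneck, and double if a real station ties with it.

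**Keywords:** Queueing networks, virtual stations, heavy traffic, stability, performance evaluation.

## 1 Introduction

In [1], Morrison and Kumar use virtual stations to sharpen linear program performance bounds. Following [2], they also seek bounds in the form of Laurent expansions about a critical load, which may be smaller than one. Such bounds bracket the singularity of the mean number in the system. Here we ask what the singularity actually is.

Instability below nominal capacity was exhibited in [3, 4] and explained by virtual stations in [5, 6, 7]. Heavy traffic theorems for priority networks, such as [8, 9], concern real bottlenecks and need the high priority buffers to vanish in the limit. At a virtual bottleneck these buffers take turns holding long queues.

In this paper we treat two-station Markovian networks whose virtual station has top priority, under the conditions (A1) and (A2) of Section 2. Let $1-\varepsilon$ be the load on the virtual station and $W$ its workload.

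- Under (A1), the network is stable exactly when $\varepsilon>0$, and the mean number in the system is of order $1/\varepsilon$ (Theorem 3.2).
- Under (A1) and (A2), $\varepsilon W$ converges to a Gamma law with explicit parameters, which is never exponential (Theorem 5.1).
- If moreover there are only two entry buffers, the network at $\varepsilon=0$ is transient when the Gamma shape exceeds 2, and null recurrent otherwise (Theorem 6.1).

For the Lu–Kumar and Rybko–Stolyar networks, all these conditions hold whenever the virtual station is the only bottleneck. We also solve these networks when a real station ties with it (Theorem 7.2). For example, the Lu–Kumar line with equal service rates is stable at every load $\rho<1$, and

$$E|x|\sim \frac{3\,\Gamma(1/4)^4}{128\,\pi^2}\,\frac{1}{(1-\rho)^2}\qquad(\rho\uparrow1).$$

The closest earlier work is of two kinds. First, Coffman, Puhalskii and Reiman [10] obtained Bessel and Gamma limits for polling systems with switchover times. A virtual station turns out to behave like a polling server. Our model has no switchover times, but the priority rule generates them, and we compute them. Second, Harrison and Williams [11] proved an unconventional limit theorem for the closed four-buffer network with equal rates; see [12] for unconventional behavior in an open network. The Brownian excursion mechanism behind Theorem 7.2 is that of [11], and poles of higher order were already considered in [2]. We know of no earlier determination of the limit laws or constants given here.

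We use perturbed test functions [13], fluid limits [14], and Lamperti's criteria [15], which were applied to critical polling systems in [16].

## 2 Description of queueing network

There are two stations $\sigma=1,2$, and $\sigma'$ denotes the station other than $\sigma$. Each of the buffers $b_1,\dots,b_L$ is served at one of them. Customers arrive as a Poisson process of rate $\lambda$ and join $b_j$ with probability $p_{0j}$. Service at $b_j$ is exponential with mean $m_j=1/\mu_j$. The customer then moves to $b_k$ with probability $p_{jk}$, or leaves with probability $p_{j0}$. The mean number of visits $n_j$ to $b_j$ is assumed finite and positive, and $\rho_j=\lambda n_jm_j$.

The policy is a preemptive buffer priority policy. Let $u_j(x)=1$ if $b_j$ is served in state $x\in Z_+^L$, and $0$ otherwise. With $e_0=0$, the generator is

$$\mathcal Af(x)=\lambda\sum_j p_{0j}[f(x+e_j)-f(x)]+\sum_j u_j(x)\mu_j\sum_{k=0}^Lp_{jk}[f(x-e_j+e_k)-f(x)].$$

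We write $|x|=\sum_jx_j$ and $(Pd)_j=\sum_{k\ge1}p_{jk}d_k$.

Let $C_\sigma$ be a nonempty set of buffers at station $\sigma$ having priority over all other buffers there, and let $C=C_1\cup C_2$. Let $F_\sigma$ be the set of buffers at station $\sigma'$ that are not in $C$. The sets $N_\sigma=C_\sigma\cup F_\sigma$ split the network into two *halves*. A buffer is an *entry buffer* if it can receive customers directly from outside or from the other half.

We assume throughout that $C$ is a *virtual station*, meaning that it contains no entry buffer. For re-entrant lines this is the two-station case of Definition 7.1 of [1].

Let $\chi_\sigma$ be the indicator that $C_\sigma$ holds a customer. If $\chi_\sigma=1$ and $\chi_{\sigma'}=0$, then no buffer of $N_{\sigma'}$ is served, so $C_{\sigma'}$ stays empty. We therefore work on the closed set $X=\{x:\chi_1\chi_2=0\}$. Put

$$I=1-\chi_1-\chi_2,\qquad r_\sigma=1-\chi_{\sigma'}.$$

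Thus $I=1$ when the virtual station idles, and $r_\sigma=0$ when $N_\sigma$ is frozen. The origin can be reached from every state. The network is *stable* if the origin is positive recurrent, and then $E$ denotes steady state expectation.

Let $w_j=m_j1_C(j)+(Pw)_j$ be the mean future service in $C$ of a customer in $b_j$, with $w_0=0$. Define

$$W_\sigma=\sum_{j\in N_\sigma}w_jx_j,\qquad W=W_1+W_2,\qquad \varepsilon=1-\sum_{j\in C}\rho_j=1-\lambda/\lambda_*.$$

Then

$$\mathcal AW=I-\varepsilon. \tag{1}$$

Our first condition says that high priority work builds up while the low priority buffers of its half are being served.

**(A1)** For $\sigma=1,2$ there is a vector $d=d^\sigma$ that is positive on $C_\sigma$, nonpositive on $F_\sigma$, and zero at entry buffers and outside $N_\sigma$, such that for all $i\in F_\sigma$ and $j\in C_\sigma$,

$$\mu_i[(Pd)_i-d_i]>0,\qquad \mu_i[(Pd)_i-d_i]+\mu_j[(Pd)_j-d_j]>0. \tag{2}$$

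**(A2)** For $\sigma=1,2$ the buffer $g_\sigma$ of highest priority in $F_\sigma$ is an entry buffer. We call it the *gate*.

Since the inequalities (2) are strict, we may and do take $d_i<0$ at every buffer of $F_\sigma$ that is not an entry buffer.

For $j\in C_\sigma$, let $S_j$ be the total service that a customer in $b_j$ receives before it first leaves $C_\sigma$. For $i\in F_\sigma$, let $S_i$ be the same quantity for a customer that has just left $b_i$, with $S_i=0$ if it is not routed to $C_\sigma$. Then (A1) holds whenever $m_i<ES_i$ for all $i\notin C$: take $d_j=ES_j$ on $C_\sigma$ and zero elsewhere. This case already allows any number of buffers and of passes between the halves.

**Example 2.1.** Consider the five-buffer line that alternates between the two stations, with $C=\{b_2,b_5\}$. The halves are $\{b_1,b_2,b_3\}$ and $\{b_4,b_5\}$, and the entry buffers are $b_1$ and $b_4$. With $d_2=1$ and $d_3=-t$, (2) reads $\min(\mu_1,t\mu_3)>(1+t)\mu_2$ for the first half. So (A1) holds exactly when $m_1+m_3<m_2$ and $m_4<m_5$, that is, when the virtual station is more heavily loaded than both real stations. Condition (A2) holds if $b_1$ has priority over $b_3$. $\square$

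Below, $c$, $K$ and the constants in $O(\cdot)$ are positive, may change from line to line, and depend neither on $x$ nor on $\lambda\le\lambda_*$. Let $|\Delta f|(x)$ be the largest change of $f$ in one transition from $x$. Then

$$\mathcal A(fg)=f\mathcal Ag+g\mathcal Af+O(|\Delta f||\Delta g|).$$

Transition rates are bounded, so the following standard facts apply [17].

- If $V\ge0$ and $\mathcal AV\le-1$ outside a finite set, the network is stable.
- In a stable network, $\mathcal AV\le f_1-f_2$ with $V,f_1,f_2\ge0$ implies $Ef_2\le Ef_1$.
- In a stable network, $E\mathcal Af=0$ if $f$ is integrable or has bounded increments.

In particular, (1) gives $EI=\varepsilon$.

Finally, for each vector $\alpha$ there is a linear function $\ell$ with

$$\mathcal A\ell=\sum_j\alpha_j(u_j-\rho_j). \tag{3}$$

Indeed, take $\ell(x)=-v^Tx$, where $v_j=m_j\alpha_j+(Pv)_j$. If $\alpha_j=0$ whenever $w_j=0$, the same is true of $v$, and then $|\ell|\le KW$.

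## 3 Stability and the order of the pole

Assume (A1). For small $\eta>0$ put

$$D_\sigma=\sum_jd^\sigma_jx_j,\qquad M_\sigma=e^{-\eta D_\sigma},\qquad G=\sum_\sigma(1+r_\sigma W)M_\sigma.$$

Since $M_\sigma\ge1$ when $C_\sigma$ is empty, we have $M_1+M_2\ge1$ and $G\ge1+WI$. If $i\in F_\sigma$ and $w_i=0$, then $d_i<(Pd)_i\le0$ by (2). Hence

$$|x|\le K(W+D_1^-+D_2^-)\le K(W+M_1+M_2). \tag{4}$$

**Lemma 3.1.** *Assume (A1). For every sufficiently small $\eta$ there are functions $\hat M_\sigma\ge0$ and $\Psi$ such that:*

*(i) $\mathcal A\hat M_\sigma\le-c\,r_\sigma M_\sigma+KI$.*

*(ii) $c(M_1+M_2)\le\Psi\le K(1+W)(M_1+M_2)$ and $\mathcal A\Psi\le K-G$.*

*(iii) Let $p$ be real, and suppose $p\ge0$ or $\varepsilon=0$. For a large constant $W_0$,*
$$\mathcal A[(W+W_0)^p\Psi]\le(W+W_0)^p(K-G/2).$$

**Proof:** The function $D_\sigma$ changes only at service completions in $N_\sigma$. By (2), its drift is at least $c$ when $r_\sigma=1$ and $F_\sigma$ is occupied. When $F_\sigma$ is empty, $D_\sigma\ge cW_\sigma$. So for small $\eta$, then small $\zeta>0$, and $s\in\{1/2,1\}$,

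$$\mathcal AM_\sigma^s\le r_\sigma(-cM_\sigma^s+Ke^{-\zeta W_\sigma}),\qquad|\Delta M_\sigma^s|\le Kr_\sigma M_\sigma^s. \tag{5}$$

Let $Y_\sigma(x)$ be the mean service in $C_\sigma$ that the customers now in $N_\sigma$ will receive before leaving $N_\sigma$. It is linear, and $0\le Y_\sigma\le W_\sigma$. When $\chi_\sigma=1$, nothing arrives from the other half, so

$$\mathcal AY_\sigma\le\sum_{j\in C_\sigma}\rho_j-1\le-c. \tag{6}$$

For small $\zeta$ it follows that

$$\mathcal A[\chi_\sigma(1-e^{-\zeta Y_\sigma})]\le-c\,r_\sigma e^{-\zeta W_\sigma}+KI.$$

Adding a large multiple of this bounded function to $M_\sigma$ gives $\hat M_\sigma$, and proves (i).

For (ii), let $\Lambda_\sigma=1+\delta Y_{\sigma'}+\delta^2W$ with $\delta$ small. By (6), $\mathcal A\Lambda_\sigma\le-c\delta$ when $r_\sigma=0$. So, with constants independent of $\delta$,

$$\mathcal A(W_\sigma M_\sigma^{1/2})\le-cW_\sigma I+KM_\sigma^{1/2}+K,$$

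$$\mathcal A(\Lambda_\sigma\hat M_\sigma)\le-c\Lambda_\sigma r_\sigma M_\sigma-c\delta(1-r_\sigma)M_\sigma+K\delta(WI+r_\sigma M_\sigma)+K.$$

Add these inequalities over $\sigma$. For small $\delta$, the terms $K\delta(WI+r_\sigma M_\sigma)$ are absorbed by the negative terms. So is $KM_\sigma^{1/2}$, at the cost of a constant. Thus a large multiple of $\sum_\sigma(W_\sigma M_\sigma^{1/2}+\Lambda_\sigma\hat M_\sigma)$ serves as $\Psi$.

This $\Psi$ satisfies $\Psi I\le KG$, $\Psi\le K(1+W)G$ and $|\Delta\Psi|\le K(W+G)$. By (1) and the product rule, the left side of (iii) is at most

$$(W+W_0)^p\Big[K-G+K\,\frac{W+G}{W+W_0}\Big].$$

This proves (iii). $\square$

**Theorem 3.2: (Simple pole).** *Under (A1), the network is stable if and only if $\lambda<\lambda_*$. In that case*

$$EG\le K,\qquad E(\varepsilon W)^2\le K,\qquad E[r_\sigma M_\sigma]\le K\varepsilon, \tag{7}$$

*and $c\lambda/\varepsilon\le E|x|\le K/\varepsilon$.*

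**Proof:** Stability implies $\varepsilon=EI>0$. Conversely, let $\varepsilon>0$. We have $\mathcal AW^2=2W(I-\varepsilon)+Q$, where

$$Q(x)=\lambda\sum_jp_{0j}w_j^2+\sum_ju_j\mu_j\sum_{k\ge0}p_{jk}(w_k-w_j)^2\in[c\lambda,K].$$

Hence $\mathcal A(W^2+3\Psi)\le K-2\varepsilon W-G$. With (4), this gives stability, $E(\varepsilon W+G)\le K$, and the upper bound on $E|x|$.

Lemma 3.1(iii) gives $\mathcal A[W^3+6(W+W_0)\Psi]\le-3\varepsilon W^2+K(1+W)$, which yields the second bound in (7). The third follows from Lemma 3.1(i). Finally, $E\mathcal AW^2=0$ gives $2\varepsilon EW\ge c\lambda$. $\square$

## 4 The cost of switching between the halves

Now assume (A1) and (A2). The limit laws depend on three constants. With $\lambda$ and all $\rho_j$ evaluated at $\lambda_*$, put

$$\beta=\sum_{j\in C}\rho_jw_j, \tag{8}$$

$$\gamma=\Big(1-\lambda\sum_{j\in N_\sigma}p_{0j}w_j\Big)\sum_{j\in C_\sigma}\rho_j+\lambda\sum_{j\in N_\sigma,\;k\in N_{\sigma'}}n_jp_{jk}w_k, \tag{9}$$

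$$\kappa=\gamma\Big(\frac1{\theta_1}+\frac1{\theta_2}\Big). \tag{10}$$

Here $\theta_\sigma$ is the positive root of

$$\theta=\mu_g\big(1-Ee^{-\theta S_g}\big),\qquad g=g_\sigma. \tag{11}$$

Informally, the virtual station idles for a mean time $1/\theta_\sigma$ before a long busy period of $C_\sigma$ gets started, and a full cycle lasts $W/\gamma$. So it idles at rate $\kappa/W$.

We check that the constants are well defined. Write (9) as $\gamma_\sigma=(1-a_\sigma)l_\sigma+f_\sigma$. Then $a_1+a_2=l_1+l_2=1$, and the balance of work in $N_1$ reads $a_1+f_2=l_1+f_1$. Hence $\gamma_1=\gamma_2$. The common value is positive, since $a_1$ and $a_2$ cannot both equal 1.

Next let $k=\mu_g(Pd)_g>0$. By (2), $d_j<km_j+(Pd)_j$ on $C_\sigma$, while $d\le0$ elsewhere. Iterating gives $d_j<kES_j$ on $C_\sigma$, and so $\mu_gES_g>1$. The right side of (11) is bounded and strictly concave, with slope greater than 1 at zero. So the positive root exists and is unique.

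Define

$$H_\sigma=\prod_{j\in C_\sigma}\big(Ee^{-\theta_\sigma S_j}\big)^{x_j},\qquad R=\sum_\sigma r_\sigma H_\sigma,\qquad B=\sum_\sigma W_\sigma r_\sigma H_\sigma1\{x_{g_\sigma}=0\}.$$

Fix $\eta$ so small that $H_\sigma\le\exp(-2\eta\sum_{j\in C_\sigma}d^\sigma_jx_j)$. Then $I\le R\le\sum_\sigma r_\sigma M_\sigma$. If the gates are the only entry buffers, then $d^\sigma_i<0$ on $F_\sigma\setminus\{g_\sigma\}$, and therefore also

$$R+B\le K\sum_\sigma r_\sigma M_\sigma. \tag{12}$$

**Lemma 4.1.** *There is a function $J$ with $|J|\le KW$ and $|\Delta J|\le K(1+WR)$ such that*

$$\mathcal AJ=WI-\kappa+O(\varepsilon+R+B).$$

*There is a linear function $Z$ with $|Z|\le KW$ and $\mathcal AZ=Q/2-\beta+O(\varepsilon)$.*

**Proof:** Let $z_j=Ee^{-\theta_\sigma S_j}$ for $j\in C_\sigma$, and let $z_j=1$ for all other $j\ge0$. On $C_\sigma$ we have $(\mu_j+\theta_\sigma)z_j=\mu_j\sum_{k\ge0}p_{jk}z_k$. So service at any buffer of $C_\sigma$ contributes $\theta_\sigma H_\sigma$ to $\mathcal AH_\sigma$. By (11), service at the gate contributes $-\theta_\sigma H_\sigma$. A nonempty gate is served exactly when $r_\sigma=1$. Hence

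$$\mathcal AH_\sigma=-\theta_\sigma I\quad\text{whenever }x_{g_\sigma}\ge1. \tag{13}$$

In every state, $|\Delta H_\sigma|\le KR$ and $|1-H_\sigma-\chi_\sigma|\le R$. Thus

$$\mathcal A[W_\sigma(1-H_\sigma)]=\theta_\sigma W_\sigma I+\chi_\sigma\mathcal AW_\sigma+O(R+B).$$

When $\chi_\sigma=1$ the other half is frozen. So $\chi_\sigma\mathcal AW_\sigma=-\sum_{j\in N_\sigma}\alpha_ju_j+O(I)$, where

$$\alpha_j=\Big(1-\lambda\sum_{k\in N_\sigma}p_{0k}w_k\Big)1_{C_\sigma}(j)+\mu_j\sum_{k\in N_{\sigma'}}p_{jk}w_k.$$

By (9), $\sum_{j\in N_\sigma}\alpha_j\rho_j=\gamma+O(\varepsilon)$. Let $\ell_\sigma$ be the function in (3) for this $\alpha$, extended by zero outside $N_\sigma$. Then

$$J=\sum_\sigma\frac{W_\sigma(1-H_\sigma)+\ell_\sigma}{\theta_\sigma}$$

has the stated properties.

For $Z$, note that $Q$ is affine in $u$, and that

$$\sum_{k\ge0}p_{jk}(w_k-w_j)^2=\sum_{k}p_{jk}w_k^2-w_j^2+2m_jw_j1_C(j).$$

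By the traffic equations, replacing each $u_j$ by $\rho_j$ turns $Q/2$ into $\sum_{j\in C}\rho_jw_j=\beta+O(\varepsilon)$. Now apply (3). $\square$

For a smooth $f$ on $[0,\infty)$ that is constant near 0, define

$$\hat f=f(W)-\frac{f'(W)}{W}\,J-f''(W)\,Z.$$

**Lemma 4.2.** *Let $W(x)\ge K$. Suppose $|f^{(i)}(w)|\le Aw^{2-i}$ for $1\le i\le4$ and $W/2\le w\le2W$. Then $\hat f=f(W)+O(AW)$ and*

$$\mathcal A\hat f=\beta f''(W)+\Big(\frac\kappa W-\varepsilon\Big)f'(W)+O\Big(A\Big[\varepsilon+\frac1W+R+B\Big]\Big).$$

**Proof:** Taylor's formula gives $\mathcal Af(W)=(I-\varepsilon)f'(W)+\frac12Qf''(W)+O(A/W)$.

Let $k$ be either $f'(w)/w$ or $f''(w)$. Then $|k(W)|\le A$, $|\Delta k(W)|=O(A/W)$, and $\mathcal Ak(W)=O(A[I+\varepsilon+1/W]/W)$. So, up to the stated error, $\mathcal A(kJ)=k\mathcal AJ$ and $\mathcal A(kZ)=k\mathcal AZ$. By Lemma 4.1, the terms in $I$ and $Q$ cancel. $\square$

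## 5 The Gamma law

**Theorem 5.1: (Heavy traffic at a virtual station).** *Assume (A1) and (A2), and let $\lambda\uparrow\lambda_*$.*

*(i) In steady state, $\varepsilon W$ converges in distribution to the Gamma law with density proportional to*
$$w^{\kappa/\beta}e^{-w/\beta},\qquad w>0,$$
*and $\varepsilon EW\to\beta+\kappa$.*

*(ii) The stationary process $\varepsilon W(x(t/\varepsilon^2))$ converges weakly to the stationary Bessel process with drift whose generator is*
$$\mathcal L\varphi=\beta\varphi''+(\kappa/w-1)\varphi'.$$

*(iii) If the gates are the only entry buffers, then $EW=(\beta+\kappa)/\varepsilon+O(1)$.*

**Proof:** Let $\mathcal D$ be the set of smooth $\varphi$ whose derivative has compact support in $(0,\infty)$. Apply Lemma 4.2 to $f(w)=\varphi(\varepsilon w)/\varepsilon^2$. For some $b<\infty$ and all small $\varepsilon$,

$$\varepsilon^2\hat f=\varphi(\varepsilon W)+O(\varepsilon),\qquad\mathcal A\hat f=\mathcal L\varphi(\varepsilon W)+O\big(\varepsilon+R+B1\{\varepsilon W\le b\}\big). \tag{14}$$

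By (7), $ER\le K\varepsilon$. It is shown in Appendix A.1 that

$$E\big[B1\{\varepsilon W\le b\}\big]\to0. \tag{15}$$

Since $\hat f$ is bounded, $E\mathcal A\hat f=0$. Hence $E\mathcal L\varphi(\varepsilon W)\to0$.

By (7), the laws of $\varepsilon W$ are tight and uniformly integrable. Any limit point $\nu$ satisfies $\beta\nu'=(\kappa/w-1)\nu$ on $(0,\infty)$ in the sense of distributions. So on $(0,\infty)$ it is a multiple of the stated Gamma law.

It remains to exclude an atom at 0. For fixed $k$ and small $\varepsilon$, (1) and $Q\ge c\lambda$ give

$$\mathcal Ae^{-k\varepsilon W}\ge-k\varepsilon I+ck^2\varepsilon^2e^{-k\varepsilon W}.$$

Since $EI=\varepsilon$, it follows that $Ee^{-k\varepsilon W}\le K/k$. Letting $k\to\infty$ shows $\nu(\{0\})=0$. This proves (i).

Part (ii) is proved in Appendix A.2. For (iii), Lemma 4.1 gives

$$\mathcal A(W^2/2-J-Z)=\beta+\kappa-\varepsilon W+O(\varepsilon+R+B).$$

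Take expectations, and use (7) and (12). $\square$

The term $\beta/\varepsilon$ is the Pollaczek–Khinchine workload of a real server doing the work of $C$. The term $\kappa/\varepsilon$ is the extra cost of the server being virtual. By (11) it involves the whole Laplace transform of $S_g$, whereas conventional heavy traffic limits involve only two moments.

## 6 The critical arrival rate

**Theorem 6.1: (Classification at the threshold).** *Assume (A1) and (A2), and suppose that the gates are the only entry buffers. At $\lambda=\lambda_*$, the origin is null recurrent if $\kappa\le\beta$, and transient if $\kappa>\beta$.*

**Proof:** If $\kappa\le\beta$, put $q=0$ and let $f(w)=\log\log w$ for large $w$. Otherwise choose $0<q<\kappa/\beta-1$ and let $f(w)=w^{-q}$ for large $w$. In both cases, for large $w$,

$$\beta f''+\kappa f'/w\le-c\,w^{-q-2}/\log^2w.$$

By (12), $1/W+R+B\le KG/W$. So Lemma 4.2 gives $\hat f=f(W)+O(W^{-q-1})$ and

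$$\mathcal A\hat f\le-c\,W^{-q-2}/\log^2W+KW^{-q-3}G$$

for large $W$. Put $V=\hat f+K_1(W+W_0)^{-q-3}\Psi$ with $K_1$ large. By Lemma 3.1(iii), $\mathcal AV\le0$ whenever $W\ge\bar w$, for a suitable constant $\bar w$.

Suppose $\kappa\le\beta$. On $\{W<\bar w\}$ the function $\mathcal A\hat f$ is bounded, so $\mathcal AV\le0$ there too once $G$ is large. By (4), $\mathcal AV\le0$ outside a finite set, and $V$ has finite sublevel sets. That finite set is therefore reached almost surely from every state, and the origin is recurrent. By Theorem 3.2 it is not positive recurrent.

Suppose $\kappa>\beta$. Enlarge $\bar w$ so that $V\ge W^{-q}/2$ whenever $W\ge\bar w-\max_jw_j$. Stopped on entering $\{W<\bar w\}$, the process $V(x(t))$ is a positive supermartingale. So from $x$ this set is entered with probability at most $2\bar w^qV(x)$.

Choose $j$ with $p_{0j}w_j>0$. The states $ne_j$ can be reached from the origin and have $M_1=M_2=1$, so $V(ne_j)\to0$. Hence the origin is transient. $\square$

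## 7 The Lu–Kumar and Rybko–Stolyar networks

In a *four-buffer network*, $F_\sigma=\{g_\sigma\}$ and $C_\sigma=\{h_\sigma\}$. Every customer leaving $g_\sigma$ joins $h_\sigma$. A customer leaving $h_\sigma$ either joins $g_{\sigma'}$ or exits. The Lu–Kumar line has the single route $g_1,h_1,g_2,h_2$. The Rybko–Stolyar network has the two routes $g_\sigma,h_\sigma$.

Put $\theta_\sigma=\mu_{g_\sigma}-\mu_{h_\sigma}$. It has the sign of the virtual load minus the load on station $\sigma'$, and it solves (11). So the virtual station is a bottleneck exactly when $\theta_1,\theta_2\ge0$. Also

$$|x|=W_1/w_{h_1}+W_2/w_{h_2}.$$

When $\chi_\sigma=1$, the drift of $W_\sigma$ is the constant $-s_\sigma+O(\varepsilon)$, where $s_\sigma=\gamma/\rho_{h_\sigma}$. In this section $\rho_{h_\sigma}$ is evaluated at $\lambda_*$.

**Theorem 7.1: (The virtual station is the only bottleneck).** *In a four-buffer network with $\theta_1,\theta_2>0$, all parts of Theorems 5.1 and 6.1 apply. Moreover, $W_1/W$ is asymptotically uniform on $[0,1]$ and independent of $\varepsilon W$, and*

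$$\varepsilon E|x|\to\frac{\beta+\kappa}{2}\Big(\frac1{w_{h_1}}+\frac1{w_{h_2}}\Big).$$

**Proof:** Condition (A1) holds with $d^\sigma=e_{h_\sigma}$, and the gates are the only entry buffers.

The stationary processes $\varepsilon x(t/\varepsilon)$ are tight. By (7), each limit point is a stationary process whose paths are fluid paths in the sense of Appendix A.1, and $W>0$ by Theorem 5.1. By Lemma A.1, $W$ is constant along such a path, and $W_1$ eventually runs back and forth between $0$ and $W$ at the speeds $s_1$ and $s_2$.

So for bounded continuous $\varphi$, the time average of $\varphi(W,W_1/W)$ tends to $\int_0^1\varphi(W,u)\,du$. Taking expectations identifies the limit law. The means converge by (7). $\square$

If $\theta_\sigma=0$, a real station saturates together with the virtual one. Then (A1) fails, and the order of the pole changes.

**Theorem 7.2: (Double pole).** *Consider a four-buffer network with $\theta_1=0$ and $\theta_2\ge0$. Let $\tau_\sigma=\rho_{h_\sigma}m_{h_\sigma}$. Put $a=1/2$ if $\theta_2>0$. Otherwise define $a\in(0,1/2)$ by $\tan\pi a=\sqrt{\tau_1/\tau_2}$. Let*

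$$w_*=\frac{\gamma\tau_1}{4}\Big(\frac{\Gamma(a)}{\Gamma(a+1/2)}\Big)^2.$$

*The network is stable for all $\lambda<\lambda_*$. As $\lambda\uparrow\lambda_*$, $\varepsilon^2W\to w_*$ in probability, $W_1/W$ converges in distribution to $\mathrm{Beta}(a+\frac12,1-a)$, and*

$$\varepsilon^2E|x|\to\frac{w_*}{3}\Big(\frac{1+2a}{w_{h_1}}+\frac{2-2a}{w_{h_2}}\Big).$$

**Proof:** *Step 1: Moment bounds.* For $0<\delta\le1$ let $\phi_\sigma=[(1-\delta x_{h_\sigma})^+]^2/\delta$. If the gate is nonempty, then $\theta_\sigma\ge0$ gives $\mathcal A\phi_\sigma\le-cI+K\delta$. If it is empty, then $W_\sigma=w_{h_\sigma}x_{h_\sigma}$, so $W_\sigma I=0$ and $W_\sigma|\Delta\phi_\sigma|\le K/\delta$. Hence

$$\mathcal A(W_\sigma\phi_\sigma)\le-cW_\sigma I+K\delta W_\sigma+K/\delta.$$

Let $V=W^2+K_1\sum_\sigma W_\sigma\phi_\sigma+\varepsilon^{-4}$, with $K_1$ large and $\delta$ a small multiple of $\varepsilon$. Then

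$$\mathcal AV\le-\varepsilon W-WI+K/\varepsilon.$$

This proves stability. With $n=\varepsilon^{-2}$ and $EI=\varepsilon$, it also gives $EW\le Kn$ and $E[W\mid I=1]\le Kn$.

The function $\sqrt V$ is comparable to $W+n$, and $|\Delta V|\le K\sqrt V$. So $\mathcal AV^{3/2}\le\sqrt V(-\varepsilon W+K/\varepsilon)$, which gives $EW^2\le Kn^2$. The means will therefore converge once the laws do.

Pass to a subsequence along which $(\xi,y)=(W,W_1)/n$ has a limit law $\nu$ in steady state, and a limit law $\nu_0$ given $I=1$.

*Step 2: Two balance relations.* Let $\psi$ be smooth with compact support. Applying $E\mathcal Af=0$ to a primitive of $\psi$, evaluated at $\xi$, gives $E[\psi(\xi)(I-\varepsilon)]=O(1/n)$. Dividing by $\varepsilon$ shows that $\xi$ has the same law under $\nu$ and $\nu_0$.

Next let $\varphi(\xi,y)$ be smooth with compact support, and use its primitive in $y$. This gives $E[(s_2\chi_2-s_1\chi_1)\varphi]\to0$. Since $1/s_1+1/s_2=1/\gamma$,

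$$s_\sigma E[\chi_\sigma\varphi]\to\gamma\int\varphi\,d\nu. \tag{16}$$

*Step 3: Busy periods of $h_1$.* Write $\mu=\mu_{g_1}=\mu_{h_1}$. From an idle state $x$ with a nonempty gate $g_1$, a busy period of $h_1$ starts at rate $\mu$. Let $T$ be its length. Let $\Phi_n(x)$ be $\mu n^{-1/2}$ times the expected integral of $\varphi$ over this busy period, with $\Phi_n(x)=0$ if the gate is empty. Decomposing at the last idle time gives

$$E[\chi_1\varphi]=E[\Phi_n\mid I=1].$$

Drive the busy period by Poisson clocks, and let $T^\infty$ be its length if the gate never emptied. This is a busy period of a critical M/M/1 queue, so $\Pr(T^\infty>t)\sim(\pi\mu t)^{-1/2}$. Always $T\le T^\infty$.

Let the scaled starting points converge to $(\xi,y)$, and fix $t>0$. Outside an event of probability $o(1/n)$, all clocks stay within $n^{2/3}$ of their means up to time $nt$. In that case, for large $n$:

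- If $t<y/s_1$, the gate does not empty by time $nt$. So $T>nt$ exactly when $T^\infty>nt$, and the scaled state is then $(\xi,y-s_1t)+o(1)$.
- If $t>y/s_1$, then $T\le nt$, since $W_1$ cannot become negative.

Also $\Pr(T>t)\le Kt^{-1/2}$ for all $t$, and $\Pr(T>t)\le e^{-ct}$ for $t\ge KW_1$. So $|\Phi_n|\le K\sqrt{W/n}$. By dominated convergence, uniformly for bounded $(\xi,y)$,

$$\Phi_n\to\sqrt{\mu/\pi}\int_0^{y/s_1}\varphi(\xi,y-s_1t)\,t^{-1/2}dt.$$

Put $k_\sigma=\sqrt{\gamma/(\pi\tau_\sigma)}$. Step 1 and (16) now give

$$\gamma\int\varphi\,d\nu=k_1\int\!\!\int_0^y\varphi(\xi,y-z)\,z^{-1/2}dz\,d\nu_0. \tag{17}$$

In particular $\nu$ has no mass at $\xi=0$, and so neither has $\nu_0$. Let $U=y/\xi$.

*Step 4: The law of $U$ under $\nu_0$.* If $\theta_2>0$, then (13) holds for $\sigma=2$ and gives $\mathcal A(W_2H_2)\le-\theta_2W_2I+K$. So $E[W_2\mid I=1]\le K/\varepsilon=o(n)$, and $U=1$ under $\nu_0$.

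If $\theta_2=0$, the mirror image of (17) holds as well, with $k_2$. Equate the two right sides. For almost every $\xi$, the conditional distribution function $F$ of $U$ under $\nu_0$ then satisfies

$$k_1\int_{(u,1]}\frac{dF(v)}{\sqrt{v-u}}=k_2\int_{[0,u)}\frac{dF(v)}{\sqrt{u-v}}\quad\text{for almost all }u\in(0,1). \tag{18}$$

This is the balance equation of a $\frac12$-stable process reflected in $[0,1]$. Beta laws for stable processes in an interval go back to [18], but we verify the solution directly.

Let $b=\frac12-a$. The substitution $v=1/t$ gives

$$\int_u^1\frac{v^{a-1}(1-v)^{b-1}}{\sqrt{v-u}}\,dv=\frac{\sqrt\pi\,\Gamma(b)}{\Gamma(1-a)}\,u^{-b}(1-u)^{-a}. \tag{19}$$

By (19), its mirror image and the reflection formula for $\Gamma$, the law $\mathrm{Beta}(a,b)$ solves (18) when $\tan\pi a=k_2/k_1$. This is our choice of $a$.

For uniqueness, rewrite (18) as $\int[F(u+z)-F(u)]\,\Pi(dz)=0$. Here $\Pi$ has density $k_1z^{-3/2}$ for $z>0$ and $k_2|z|^{-3/2}$ for $z<0$. The difference $\tilde F$ of two solutions has bounded variation and vanishes outside $[0,1]$. Multiply its equation by $\tilde F(u)$ and integrate. The double integral converges absolutely, and we obtain

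$$\int\|\tilde F(\cdot+z)-\tilde F\|_2^2\,\Pi(dz)=0.$$

Hence $\tilde F=0$ almost everywhere.

*Step 5: Conclusion.* In both cases $U$ is independent of $\xi$ under $\nu_0$, and $\sqrt U$ has mean $\bar u=\sqrt\pi\,\Gamma(a+\frac12)/\Gamma(a)$.

By (17), the law of $\xi$ under $\nu$ has density $2k_1\bar u\sqrt\xi/\gamma$ with respect to its law under $\nu_0$. By Step 2 this density equals 1. So $\xi=(\gamma/2k_1\bar u)^2=w_*$ almost surely.

By (17), and by (19) when $\theta_2=0$, the density of $U$ under $\nu$ is proportional to $u^{a-1/2}(1-u)^{-a}$. Its mean is $(1+2a)/3$. The limit does not depend on the subsequence, so the proof is complete. $\square$

**Example 7.3.** For the Lu–Kumar line $b_1,b_2,b_3,b_4$ we have $\lambda_*=1/(m_2+m_4)$ and $\gamma=\lambda_*m_4$. If $m_1<m_2$ and $m_3<m_4$, then

$$\beta=m_2+\gamma m_4,\qquad\kappa=\gamma\Big(\frac1{\mu_1-\mu_2}+\frac1{\mu_3-\mu_4}\Big).$$

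Example 7.5 of [1] has mean service times $(1,2,1,2)$, so $\beta=3$ and $\kappa=2$. The Gamma shape is $5/3$. In terms of the nominal load $\rho=3\lambda$, the quantity bounded there satisfies

$$E|x|\sim\frac{45/32}{3/4-\rho}.$$

With mean service times $(m,2,m,2)$, the line at $\lambda=1/4$ is null recurrent for $m\le6/5$ and transient for $6/5<m<2$. $\square$

**Example 7.4.** Let all four mean service times of the Lu–Kumar line equal 1. Then $\varepsilon=1-\rho$, $\gamma=\tau_1=\tau_2=1/2$ and $a=1/4$. Theorem 7.2 gives

$$(1-\rho)^2E|x|\to\frac3{64}\Big(\frac{\Gamma(1/4)}{\Gamma(3/4)}\Big)^2=\frac{3\,\Gamma(1/4)^4}{128\,\pi^2}\approx0.4103.$$

If instead $m_3<1$, the limit is $\pi/24$, whatever the value of $m_3$. This number is irrational, so no finite linear program with rational data can have it as its optimal value. $\square$

## 8 Concluding remarks

In the networks studied here, a virtual station loses capacity each time it changes halves. When it is the only bottleneck, the mean loss per change is bounded, and the workload has a Gamma law and a simple pole. In the tied four-buffer networks the rate of loss is of order $W^{-1/2}$ instead of $W^{-1}$, and the pole is double. Lemma 4.1 suggests adding the functions $W_\sigma H_\sigma$ to the face-based quadratics of [1].

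Several cases remain open. Without (A2) we obtain only the order of the pole; this applies to Example 2.1 when $b_3$ has priority over $b_1$. Ties have been treated only for four-buffer networks. Virtual multiserver stations on three or more real stations are not covered.

## Appendix A.1: The gate is occupied at a switch

Construct the network from independent unit Poisson processes, one for each type of transition, each run at its current rate. Consider sample paths with $\varepsilon\to0$ such that $\varepsilon x(0)$ is bounded, $\varepsilon D_\sigma^-(x(0))\to0$, and these Poisson processes obey the law of large numbers on the scale $1/\varepsilon$.

As in [14], the Arzelà–Ascoli theorem shows that $\varepsilon x(t/\varepsilon)$ and the scaled cumulative service times have Lipschitz limit points. We call such a limit $q$ a *fluid path*. It has $q_{C_1}=0$ or $q_{C_2}=0$ at all times.

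At almost every $t$, the derivative $\dot q(t)$ is a convex combination of the drifts at $\lambda_*$ of states $x\in X$ that have $x_j\ge1$ whenever $q_j(t)>0$. Let $\bar\chi_\sigma$ be the weight of the states with $\chi_\sigma=1$. By (1), (2) and (6), almost everywhere:

(a) $\dot W=1-\bar\chi_1-\bar\chi_2\ge0$.

(b) If $q_{C_\sigma}\ne0$, then $\bar\chi_\sigma=1$.

(c) If $\bar\chi_\sigma=1$, then $N_{\sigma'}$ is not served and $\dot Y_\sigma\le-c$.

(d) If $q_{F_\sigma}\ne0$, then $\dot D_\sigma\ge c(1-\bar\chi_{\sigma'})$.

A *$\sigma$-phase* is a maximal interval on which $q_{C_\sigma}\ne0$.

**Lemma A.1.** *Assume (A1) and (A2). Along a fluid path, $W$ is constant. There is a constant $T_0$ such that, if $W>0$, then from time $T_0W$ on:*

*(i) the 1-phases and 2-phases alternate without gaps;*

*(ii) each $\sigma$-phase ends with $N_\sigma$ empty and the gate $g_{\sigma'}$ nonempty.*

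**Proof:** If $D_\sigma<0$, then $q_{F_\sigma}\ne0$. So (d) shows that $D_\sigma\ge0$ throughout.

Consider a time $t>0$ at which the derivatives exist, (a)–(d) hold, and $q_C=0$. There $D_1=D_2=0$, so both derivatives vanish. Suppose $q_{F_\sigma}\ne0$. Then (d) gives $\bar\chi_{\sigma'}=1$. By (c), $\dot Y_{\sigma'}<0$, so $Y_{\sigma'}>0$ and $q_{F_{\sigma'}}\ne0$. Now (d) gives $\bar\chi_\sigma=1$, contradicting (a).

Thus almost every time with $q\ne0$ lies in a phase. By (a) and (b), $W$ is constant. Let $W>0$. By (c), no phase lasts longer than $KW$.

Suppose a $\sigma$-phase ends at $t_1$, so that $D_\sigma(t_1)=0$. If $q_{F_\sigma}(t_1)\ne0$, then (d) would make $D_\sigma$ negative just before $t_1$. So $N_\sigma$ is empty at $t_1$.

Then $W_{\sigma'}(t_1)=W$, so no $\sigma'$-phase can end shortly after $t_1$. If none began at $t_1$, almost all times just after $t_1$ would lie in $\sigma$-phases, and (c) would make $Y_\sigma$ negative. So a $\sigma'$-phase begins at $t_1$. It lasts at least $cW$, since $W_{\sigma'}$ must fall from $W$ to 0. Hence the phases alternate without gaps from $t_1$ on.

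By (A2) there is a route $j_1,\dots,j_k=g_{\sigma'}$ of positive probability, with $k\le L+1$, whose last step comes from outside or from $N_\sigma$. A buffer is served only in phases of its own half, and it is empty at the end of each. So any fluid it receives between the ends of two successive such phases is served in the second, and part of it passes to the next buffer on the route.

Buffer $j_1$ receives fluid at all times. By induction, after a number of phases bounded in terms of $L$, each $j_i$ is served in every phase of its half. From then on $g_{\sigma'}$ receives fluid, and is not served, during every $\sigma$-phase. $\square$

**Proof of (15):** Put $n=1/\varepsilon$, and fix $\sigma$ and $\delta>0$. Consider the $\sigma$-term of $B$ on $\{W\le bn\}$.

States with $W_\sigma\le\delta n$ contribute at most $\delta n\,ER\le K\delta$ to its mean. States with more than $\sqrt n$ customers in $C_\sigma$ contribute at most $bn\,e^{-c\sqrt n}$. The remaining states at which the term is nonzero lie in

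$$\mathcal B_n=\{x:\ W\le bn,\ \ W_\sigma\ge\delta n,\ \ |x_C|\le\sqrt n,\ \ x_{g_\sigma}=0\}.$$

It suffices to show that $\Pr(x\in\mathcal B_n)=o(1/n)$, and then to let $\delta\downarrow0$.

Run the stationary network up to time $Tn$, where $T=T_0b+1$. Let $\Omega_n$ be the event that $D_1,D_2\ge-\sqrt n$ initially and that all the Poisson processes stay within $n^{2/3}$ of their means over the relevant range. By (7) and Poisson tail bounds, $\Pr(\Omega_n^c)=o(1/n)$.

Suppose that for arbitrarily large $n$ some outcome in $\Omega_n$ has $x(Tn)\in\mathcal B_n$. Such a path makes $O(n)$ jumps, so $|x(0)|=O(n)$ by (4). A subsequence of these paths converges to a fluid path with

$$0<W\le b,\qquad q_C(T)=0,\qquad q_{N_\sigma}(T)\ne0,\qquad q_{g_\sigma}(T)=0.$$

By Lemma A.1, $T$ is the end of a phase. Since $N_\sigma$ is nonempty, it is a $\sigma'$-phase. But then $q_{g_\sigma}(T)>0$, a contradiction. So $\Pr(x\in\mathcal B_n)\le\Pr(\Omega_n^c)$ for large $n$. $\square$

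## Appendix A.2: Convergence of the workload process

Let $\xi_\varepsilon(t)=\varepsilon W(x(t/\varepsilon^2))$, with $x(\cdot)$ stationary. By (7), (14) and (15), for each $\varphi\in\mathcal D$ the process

$$\varphi(\xi_\varepsilon(t))-\int_0^t\mathcal L\varphi(\xi_\varepsilon(s))\,ds \tag{20}$$

differs from a martingale by a term whose supremum on bounded intervals tends to zero in mean.

The algebra $\mathcal D$ is dense in the continuous functions on the compact space $[0,\infty]$, and $\mathcal L\varphi$ is bounded for each $\varphi\in\mathcal D$. Such an approximate martingale property for a dense algebra implies tightness [13, Theorems 3.9.1 and 3.9.4]. The jumps of $\xi_\varepsilon$ are $O(\varepsilon)$. So every limit point $\xi$ is continuous and stationary, has the Gamma marginal, and makes (20) a martingale.

Cutting off derivatives near $0$ and $\infty$, approximate $w^2$ and $w^4$ by functions $\varphi_k\in\mathcal D$ with $|\varphi_k|+|\mathcal L\varphi_k|\le K(1+w^4)$. The Gamma marginal has all moments and no atom at 0, so the martingale property extends to these two functions. Hence $v=\xi^2$ is a weak solution of

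$$dv=2(\beta+\kappa-\sqrt v)\,dt+\sqrt{8\beta v}\;d\omega,$$

where $\omega$ is a standard Brownian motion. This equation defines the square of the Bessel process with generator $\mathcal L$.

The diffusion coefficient is Hölder continuous of order $\frac12$, and the drift is nonincreasing. So the Yamada–Watanabe argument [19] gives pathwise uniqueness, and hence uniqueness in law. This proves Theorem 5.1(ii). $\square$
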